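\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Distributed Bandits with Link Failures:\\ A Spectral Threshold for UCB and an Optimal Sampling Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$ agents that play the same stochastic bandit on a $d$-regular graph. Each agent sees the latest choice and reward of each neighbor with probability $p\in(0,1)$. Running the Upper Confidence Bound (UCB) rule on these pooled observations has been claimed to divide group regret by $1+pd$. For Gaussian rewards we prove that this law holds asymptotically if and only if $p\le 1/|\lambda_{\min}|$, where $\lambda_{\min}$ is the least adjacency eigenvalue. Above the threshold, for all but finitely many $p$, the group almost surely splits into explorers and free riders, and we determine exactly which splits occur. The speed-up can stall at two, and more reliable links can increase regret by an arbitrarily large factor. We then give an index rule that uses the same observations and attains the full $K$-fold speed-up. On every connected graph and for every $p>0$, each agent asymptotically pays exactly a $1/K$ share of the Lai--Robbins lower bound. The rule needs no leader and no knowledge of the graph or of $p$.
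\end{abstract}

\section{Introduction}

A group that faces one uncertain environment should learn faster than its members would alone, since a mistake made by one agent need not be repeated by those who witness it. A basic question in distributed decision making is how much of this gain survives when agents see only their neighbors, and see them only some of the time.

The stochastic multi-armed bandit makes the question quantitative. A single agent must incur regret at least $(\Lambda-o(1))\log T$ over a horizon $T$, for an explicit constant $\Lambda$ \cite{lai}, and UCB rules attain this order \cite{auer}. The same lower bound applies to the total regret of $K$ agents. A $K$-fold saving is therefore the most that cooperation can give.

The papers \cite{martinez,landgren,barnea} approach this saving by exchanging running estimates or forwarding messages. The papers \cite{wang,newton} attain the constant $\Lambda$, using messages together with an elected leader or a prearranged division of the arms. Less is known under \emph{instantaneous reward sharing}, where an agent reveals only its latest choice and reward. The paper \cite{kolla} analyzed UCB in this model with perfect links, and gave a leader-based policy whose regret scales with the domination number of the graph.

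The papers \cite{ml19,ml20,mdlp} allow links to fail. Our starting point is the paper of Madhushani and Leonard \cite{ml20}, in which each edge of a $d$-regular graph works with probability $p$. A reward is then seen by $1+pd$ agents on average. That paper states a regret bound for UCB proportional to $K/(1+pd)$, and concludes that regret decreases in $p$ on every regular graph. The later paper \cite{mdlp} gives a weaker bound for general graphs, and reports experiments in which monotonicity holds on regular graphs and fails on irregular ones.

We determine when the $1+pd$ law is true and what the best possible speed-up in this model is.
\begin{enumerate}
\item UCB obeys the law exactly when $p|\lambda_{\min}|\le1$ (Theorem~\ref{thm:threshold}). The bound stated in \cite[Theorem 1]{ml20} is false in general. It fails by an unbounded factor on complete bipartite graphs and on random regular graphs.
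\item On any graph and for all but finitely many $p$, the allocation of exploration converges almost surely. Its possible limits are exactly the stable equilibria of a public goods game (Theorem~\ref{thm:selection}).
\item A different index gives every agent regret $(\Lambda/K+o(1))\log T$ on every connected graph, with a finite-time bound that does not depend on the graph (Theorem~\ref{thm:optimal}). This is asymptotically optimal.
\item On regular graphs, increasing $p$ can multiply the regret of UCB by any prescribed factor (Theorem~\ref{thm:braess}).
\end{enumerate}

The public goods game, its potential function, and the role of $\lambda_{\min}$ in the uniqueness and stability of its equilibria are due to Bramoull\'e, Kranton and D'Amours \cite{bk,bkd}. Those papers and \cite{misiak} study best-response dynamics. UCB agents do not play the game, and they cannot withdraw samples they have taken. Our main task is to show that they nevertheless avoid its unstable equilibria. This is a result in the spirit of \cite{pemantle}, but the drift here is discontinuous and needs a different argument.

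Section~\ref{sec:model} formulates the problem and Section~\ref{sec:alg} defines the two sampling rules. Section~\ref{sec:analysis} analyzes them and compares the results with previous work. Section~\ref{sec:examples} treats three families of regular graphs. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} contain a discussion and conclusions.

\section{Problem Formulation}\label{sec:model}

There are $K\ge2$ agents and $N\ge2$ options (arms). Unless stated otherwise, the rewards of option $i$ are Gaussian with mean $\mu_i$ and variance $\sigma_i^2$. There is a unique optimal option, denoted $*$, and $\Delta_i=\mu_*-\mu_i$. We take $\sigma_i>0$ for $i\ne *$ and allow $\sigma_*=0$.

The agents are the vertices of a connected graph $G$ with adjacency matrix $A$. At each time step every agent chooses an option and obtains a reward. Each edge works with probability $p$, independently of everything else, and the endpoints of a working edge see each other's current choice and reward. Nothing else is communicated. Let $\F_t$ be generated by all choices, obtained rewards and link states up to time $t$.

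Let $n_i^k(t)$ be the number of times agent $k$ has chosen option $i$ up to time $t$, and let $\bar\mu_i^k(t)$ be the average of those rewards. Let $N_i^k(t)$ be the number of rewards of option $i$ that it has seen, its own included, and let $\widehat\mu_i^k(t)$ be their average. Omitting the superscript gives a vector indexed by agents. Individual regret, group regret and the Lai--Robbins constant are
\[
R^k(T)=\sum_{i\neq *}\Delta_i n_i^k(T),\qquad R(T)=\sum_k R^k(T),\qquad \Lambda=\sum_{i\ne *}\frac{2\sigma_i^2}{\Delta_i}.
\]
For a vector $v$ we write $|v|=\sum_k|v_k|$ and $\|v\|=\max_k|v_k|$. Inequalities involving vectors hold coordinatewise.

\section{Algorithms}\label{sec:alg}

We keep the two assumptions of \cite{ml20}.

\begin{assumption}
Agents know $K$ and the values $\sigma_i$. They do not know $G$ or $p$.
\end{assumption}

\begin{assumption}\label{asm:indep}
The $n$th choice of option $i$ by agent $k$ pays $X^k_{i,n}$, and all these variables are independent.
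\end{assumption}

Whether an agent sees a reward does not depend on its value. Hence the successive rewards of option $i$ seen by an agent form an i.i.d.\ sequence, which we extend by independent copies if it terminates.

Under both rules, every agent chooses option $t$ at time $t\le N$. For $t\ge N$ it chooses, at time $t+1$, an option with the largest index at time $t$. Ties go to the smallest label.

\begin{definition}[Pooled UCB \cite{ml20}]\label{def:ucb}
Fix $\xi>1$ and let $f(t)=\log(t^{\xi+1}K)$. The index is
\[
Q_i^k(t)=\widehat\mu_i^k(t)+C_i^k(t),\qquad C_i^k(t)=\sigma_i\sqrt{2f(t)/N_i^k(t)}.
\]
\end{definition}

\begin{definition}[Shared optimism]\label{def:shared}
Let $g(t)=\log t+2\log(1+\log t)$ and $h(t,n)=g(t)/K+\log(4n^2)$. The index is
\[
\widetilde Q_i^k(t)=\max\left\{\widehat\mu_i^k(t),\ \ \bar\mu_i^k(t)+\sigma_i\sqrt{\frac{2h(t,n_i^k(t))}{n_i^k(t)}}\right\}.
\]
\end{definition}

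The confidence bound in Definition~\ref{def:shared} is too narrow to protect a single agent, since its error probability is about $t^{-1/K}$. However, it uses only the agent's own rewards. The $K$ bounds therefore fail independently, and they all fail with probability about $1/t$. One agent whose bound holds keeps choosing the optimal option. Its rewards correct the pooled means of its neighbors, who then choose that option and correct theirs.

\section{Performance Analysis}\label{sec:analysis}

Until Section~\ref{sec:optimal}, agents use pooled UCB and $0<p<1$. The graph need not be regular unless we say so. The letters $C,c$ denote positive constants that depend only on $G$, $p$, $\xi$ and the reward distributions. Define
\[
M=I+pA,\qquad s_i(t)=\frac{2\sigma_i^2}{\Delta_i^2}f(t).
\]
An agent needs about $s_i(t)$ observations to reject option $i$, and it holds about $(Mn_i(t))_k$. This leads to the set of \emph{equilibria} and the potential
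\[
\X=\{x\ge0:\ Mx\ge\one,\ x^\top(Mx-\one)=0\},\qquad \Phi(x)=\tfrac12x^\top Mx-\one^\top x .
\]
Equivalently, $x\in\X$ when $x_k=(1-p(Ax)_k)_+$ for all $k$. On $\X$ we have $\Phi(x)=-|x|/2$. Since $M$ has nonnegative entries and unit diagonal, $\Phi$ attains its minimum over $x\geq0$, and every minimizer lies in $\X$. Minimizing first along rays gives
\begin{equation}\label{eq:alpha}
\alpha_p:=\max_{x\in\X}|x|=-2\min_{x\ge0}\Phi(x)=\Big(\min_{x\ge0,\,|x|=1}x^\top Mx\Big)^{-1}.
\end{equation}
The Motzkin--Straus theorem \cite{ms} states that $x^\top(I+A)x\ge|x|^2/\alpha$ for $x\geq0$, where $\alpha$ is the independence number of the subgraph induced by the support of $x$. Since $|x|=x^\top Mx$ on $\X$, it gives
\begin{equation}\label{eq:ms}
|x|\le\Big(\frac{1-p}{K}+\frac p\alpha\Big)^{-1}\le\frac\alpha p\qquad(x\in\X).
\end{equation}

For $i\ne *$, normalize each reward $X$ of option $i$ to $(\mu_*-X)/\Delta_i$, which has mean $1$. Let $D_i^k(t)$ be the sum of the normalized rewards seen by agent $k$, and let $L_i^k=(D_i^k)_+^2/N_i^k$. Then
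\begin{equation}\label{eq:index}
Q_i^k-\mu_*=\Delta_i\Big(\sqrt{s_i/N_i^k}-D_i^k/N_i^k\Big),
\end{equation}
so $Q_i^k\ge\mu_*$ if and only if $L_i^k\le s_i$. We first control the noise in $N_i$ and $D_i$.

\begin{lemma}\label{lem:noise}
Let $\tau$ be a stopping time and $i\neq *$. For $t\ge\tau$ put $y=n_i(t)-n_i(\tau)$ and
\[
e_i(\tau,t)=\|N_i(t)-N_i(\tau)-My\|+\|D_i(t)-D_i(\tau)-My\|.
\]
On $\{\tau<\infty\}$, for every $\F_\tau$-measurable $b\ge1$,
\[
\Pb\big(e_i(\tau,t)>b+|y|^{3/5}\text{ for some }t\ge\tau\mid\F_\tau\big)\le C/b .
\]
\end{lemma}

\begin{proof}
Number by $m=1,2,\dots$ the steps after $\tau$ at which some agent chooses $i$, so that $m\le|y|$. Choices are determined by the past. Hence each coordinate of the two vectors in $e_i$ is a martingale in $m$, held constant after the last such step if there is one. Its increments are conditionally sub-Gaussian with variance proxy at most $C$. By Azuma's inequality the probability is at most
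\[
4K\sum_{m\geq1}e^{-c(b+m^{3/5})^2/m}\le4K\sum_{m\geq1} e^{-c(b+m^{3/5})^{1/3}}\le C/b.\qedhere
\]
\end{proof}

It will be useful to shift the counts by a constant. Given $t_0$ and vectors $\nu_i(t_0)\ge0$, let $\nu_i(t)=\nu_i(t_0)+n_i(t)-n_i(t_0)$. A path is \emph{typical from $t_0$} if, for all $t\ge t_0$, all $i\ne *$ and all $k$,
\begin{align}
&\|\nu_i(t)\|\le5s_i(t),\qquad \|N_i(t)-M\nu_i(t)\|+\|D_i(t)-M\nu_i(t)\|\le s_i(t)^{2/3},\label{eq:T1}\\
&D_i^k(t)\le2N_i^k(t),\qquad |\widehat\mu_*^k(t)-\mu_*|\le C_*^k(t).\label{eq:T2}
\end{align}

\begin{lemma}\label{lem:typical}
There is an integrable $Z$ with $\|n_i(t)\|\le4s_i(t)+1+Z$ for all $t$ and $i\neq *$. Almost surely, $D_i^k/N_i^k\to1$ and the path is typical from some $t_0$ with $\nu_i=n_i$.
\end{lemma}

\begin{proof}
Let $Z$ count the triples $(t,k,j)$ with $t\geq N$ and $|\widehat\mu_j^k(t)-\mu_j|>C_j^k(t)$. A union bound over the at most $Kt$ values of $N_j^k(t)$ shows that each triple has probability at most $2t^{-\xi}$. Thus $\E Z<\infty$. If $k$ chooses $i$ at time $t+1$ and none of its intervals fails at time $t$, then $2C_i^k(t)\ge\Delta_i$, so $n_i^k(t)\le4s_i(t)$. This proves the first claim.

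It follows that $n_*^k(t)\sim t$ and $Q_*^k(t)\to\mu_*$ almost surely. If $N_i^k$ stayed bounded, $Q_i^k$ would diverge and $k$ would stop choosing $*$. So $N_i^k\to\infty$, and $D_i^k/N_i^k\to1$ by the strong law. Lemma~\ref{lem:noise} with $\tau=0$ gives the remaining inequality in \eqref{eq:T1}.
\end{proof}

From now on we fix $i\ne *$ and drop it from $s_i$, $\nu_i$ and $L_i$ where possible. Put $\delta_t=s(t+1)-s(t)=O(1/t)$ and $\chi_t=n_i(t+1)-n_i(t)$. Call $t$ \emph{quiet} if all agents choose $*$ at time $t+1$, and \emph{busy} otherwise. We always take $t_0$ larger than a sufficiently large constant. In particular $\delta_t<1\leq s(t)$ for $t\ge t_0$.

\begin{lemma}\label{lem:switch}
On a path typical from $t_0$, the following hold for $t\ge t_0$.
\begin{enumerate}
\item[(a)] If $k$ chooses $i$ at time $t+1$, then $L^k(t)\le s(t)$ and $(M\nu(t))_k\le s(t)+2s(t)^{2/3}$. This uses \eqref{eq:T1} and \eqref{eq:T2} at time $t$ only.
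\item[(b)] If $t$ is quiet, then $L(t)\ge s(t)-1$ and $M\nu(t)\ge s(t)-3s(t)^{2/3}$.
\item[(c)] At most $C\log t$ of the times up to $t$ are busy, and $\sum_{v\ge t_0\ \mathrm{busy}}\delta_v\le1/s(t_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $Q_i^k\ge Q_*^k\ge\mu_*$. Hence $s\ge L^k\ge2D_i^k-N_i^k\ge(M\nu)_k-2s^{2/3}$.

(c) By \eqref{eq:T1}, $n_j^k(t)\le N_j^k(t)\le C\log t$ for every $j\ne *$, which bounds the number of busy times. Summing over dyadic intervals bounds the series by $C(\log t_0)/t_0\le1/s(t_0)$.

(b) The same count gives $N_*^k\ge t/2$, so $Q_i^k\le Q_*^k\le\mu_*+C\sqrt{(\log t)/t}$. By \eqref{eq:index}, $D_i^k/\sqrt{N_i^k}\ge\sqrt s-C(\log t)/\sqrt t$, and therefore $L^k\ge s-1$. Since $L^k\le4N_i^k$, we have $N_i^k\ge s/5$. Then
\[
s-1\le L^k=2D_i^k-N_i^k+(D_i^k-N_i^k)^2/N_i^k\le(M\nu)_k+2s^{2/3}+5s^{1/3}.\qedhere
\]
\end{proof}

Next we show that the potential decreases along the path, up to a summable error.

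\begin{lemma}\label{lem:potential}
On a path typical from $t_0$, let $x_t=\nu(t)/s(t)$. For $t\ge t_0$,
\[
\|x_{t+1}-x_t\|\le C/s(t),\qquad \Phi(x_t)\le\Phi(x_{t_0})+Cs(t_0)^{-1/3}.
\]
Moreover $\Phi(x_t)$ converges, every limit point of $x_t$ lies in $\X$, and $|x_t|\to-2\lim\Phi(x_t)$.
\end{lemma}

\begin{proof}
The identity $x_{t+1}-x_t=(\chi_t-\delta_tx_t)/s(t+1)$ gives the first bound. Note that $\nabla\Phi(x)=Mx-\one$, and define
\[
\psi(x)=\sum_k x_k|\partial_k\Phi(x)|+\sum_k(\partial_k\Phi(x))_- .
\]
On $x\geq0$ this function is continuous and nonnegative, and it vanishes exactly on $\X$. Since $\|x_t\|\le5$,
\[
x_t^\top\nabla\Phi(x_t)\ge\psi(x_t)-11\sum_k(\partial_k\Phi(x_t))_- .
\]
Each negative part is at most $3s^{-1/3}$ at quiet times and at most $1$ always. Lemma~\ref{lem:switch}(a) gives $\chi_t^\top\nabla\Phi(x_t)\le2|\chi_t|s^{-1/3}$. Expanding the quadratic $\Phi$, we obtain
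\[
\Phi(x_{t+1})\le\Phi(x_t)-\frac{\delta_t\,\psi(x_t)}{s(t+1)}+C\,\frac{|\chi_t|+\delta_t}{s(t)^{4/3}}+C\delta_t\,\mathbb I_{\{t\text{ busy}\}} .
\]
By \eqref{eq:T1}, the sum of $|\chi_t|+\delta_t$ over the times $t\geq t_0$ with $s(t)\le2^js(t_0)$ is at most $C2^js(t_0)$. With Lemma~\ref{lem:switch}(c), this shows that the last two terms sum to at most $Cs(t_0)^{-1/3}$. The second bound follows. Since $\Phi$ is bounded below, $\Phi(x_t)$ converges and
\begin{equation}\label{eq:summable}
\sum_t\delta_t\,\psi(x_t)/s(t+1)<\infty .
\end{equation}

For large $t$ the interval $[t/2,t]$ contains a quiet time. As $\nu$ is nondecreasing, $M\nu(t)\ge s(t)-4s(t)^{2/3}$. Let $\eta\in(0,1)$, and let $t'>t$ satisfy $s(t')\le(1+\eta)s(t)$. If $k$ chooses $i$ at a time $v+1\in(t,t']$, then
\[
\nu^k(v)-\nu^k(t)\le(M\nu(v))_k-(M\nu(t))_k\le\eta s(t)+Cs(t)^{2/3}.
\]
Hence $\|x_{t'}-x_t\|\le6\eta+o(1)$. Suppose $\psi(x_t)\ge2\theta>0$ infinitely often. For small $\eta$ we then have $\psi\ge\theta$ on infinitely many disjoint time intervals over which $s$ grows by a factor tending to $1+\eta$. This contradicts \eqref{eq:summable}. Thus every limit point lies in $\X$, where $|x|=-2\Phi(x)$.
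\end{proof}

By Lemmas~\ref{lem:typical} and~\ref{lem:potential}, the limit $\Gamma_i=\lim_T|n_i(T)|/s_i(T)$ exists almost surely, and it equals $|x|$ for some $x\in\X$. Dominated convergence gives
\begin{equation}\label{eq:rho}
\rho(p):=\lim_{T\to\infty}\frac{\E R(T)}{(\xi+1)\Lambda\log T}=\sum_{i\ne *}\frac{2\sigma_i^2}{\Delta_i\Lambda}\,\E\Gamma_i .
\end{equation}
The weights in this sum add to one. Isolated agents have $\rho=K$, so $K/\rho(p)$ is the speed-up due to communication. The next lemma shows that the process can reach any equilibrium at a late time.

\begin{lemma}\label{lem:steer}
Let $z\in\X$. For every sufficiently large $t_0$, with positive probability the path is typical from $t_0$ with $\nu_i(t_0)=s_i(t_0)z$ for all $i\ne *$.
\end{lemma}

\begin{proof}
Let $m_i^k=\lceil s_i(t_0)(Mz)_k\rceil+1$. With positive probability, all of the following hold for every $k$ and $i\ne *$:
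\begin{itemize}
\item all links fail up to time $t_0$;
\item $X_{*,n}^k\in[\mu_*,\,\mu_*+\sigma_*/\sqrt{t_0}]$ for $n\le t_0$;
\item $X_{i,n}^k>\mu_*+\sigma_*(1+\sqrt{2f(t_0)})$ for $n<m_i^k$;
\item the normalized values of $X^k_{i,1},\dots,X^k_{i,m_i^k}$ have sum in $[m_i^k,m_i^k+1]$.
\end{itemize}
Up to time $t_0$, option $i$ then has a larger index than $*$ as long as $n_i^k<m_i^k$. Once $n_i^k=m_i^k$, we have $L_i^k\ge m_i^k>s_i(t_0)$ and so $Q_i^k<\mu_*\le Q_*^k$. Therefore $N_i^k(t_0)=m_i^k$, and the error in \eqref{eq:T1} at time $t_0$ is at most $5$.

Condition on any such history. The following three events have probability tending to one as $t_0\to\infty$, uniformly in the history.

First, $e_i(t_0,t)\le s_i(t_0)^{3/5}+|\nu_i(t)|^{3/5}$ for all $t\geq t_0$, by Lemma~\ref{lem:noise}.

Second, $D_i^k\le2N_i^k$ from $t_0$ on. Indeed, $D_i^k-2N_i^k$ starts at or below $-s_i(t_0)$ and then follows a random walk with negative drift.

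Third, the interval for $\mu_*$ never fails from $t_0$ on. The rewards seen by time $t_0$ contribute at most $\sigma_*\sqrt{N_*^k}$ to the centered sum. A failure at time $t$ therefore has probability at most $2Kt\exp(-(\sqrt{2f(t)}-1)^2/2)=t^{-\xi+o(1)}$, which is summable.

On these events \eqref{eq:T2} holds, and \eqref{eq:T1} follows by induction. If it holds at time $t$, Lemma~\ref{lem:switch}(a) gives $\|\nu_i(t+1)\|\le5s_i(t+1)$. The error at time $t+1$ is then at most $5+s_i^{3/5}+(5Ks_i)^{3/5}\le s_i^{2/3}$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:threshold}
Let $G$ be $d$-regular, let $-\lambda$ be the least eigenvalue of $A$, and let $0<p<1$. For every Gaussian instance, the regret coefficient \eqref{eq:rho} of pooled UCB satisfies
\[
\rho(p)=\frac{K}{1+pd}\quad\text{if }p\lambda\le1,
\qquad\qquad
\frac{K}{1+pd}<\rho(p)\le\frac{K}{1+d/\lambda}\quad\text{if }p\lambda>1 .
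\]
On every graph, regular or not, the essential supremum of $\Gamma_i$ is $\alpha_p$.
\end{theorem}

\begin{proof}
We always have $\Gamma_i\le\alpha_p$. Apply Lemma~\ref{lem:steer} to a minimizer $z$ of $\Phi$. Since $n_i-\nu_i$ is constant, Lemma~\ref{lem:potential} gives $\Gamma_i\ge\alpha_p-Cs(t_0)^{-1/3}$ with positive probability. Letting $t_0$ grow proves the last claim.

Now let $G$ be regular. Summing the coordinates of $Mx\ge\one$ gives $|x|\ge K/(1+pd)$ on $\X$. Thus $\Gamma_i\ge K/(1+pd)$ almost surely. The positive vector $\bar x=\one/(1+pd)$ satisfies $M\bar x=\one$, so
\[
\Phi(x)-\Phi(\bar x)=\tfrac12(x-\bar x)^\top M(x-\bar x).
\]
Hence $\bar x$ minimizes $\Phi$ over $x\ge0$ if and only if $M$ is positive semidefinite, that is, if and only if $p\lambda\le1$. In that case $\alpha_p=K/(1+pd)=\Gamma_i$. Otherwise $\alpha_p>K/(1+pd)$, and the first paragraph gives $\E\Gamma_i>K/(1+pd)$. Finally, $\alpha_p$ is nonincreasing in $p$ by \eqref{eq:alpha}, so $\alpha_p\le\alpha_{1/\lambda}=K/(1+d/\lambda)$ when $p\lambda>1$.
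\end{proof}

\begin{remark}
The complete graph has $\lambda=1$, so it obeys the law for every $p$. An even cycle obeys it exactly for $p\le1/2$. A triangle-free $d$-regular graph contains an induced star with $d$ leaves, so $\lambda\ge\sqrt d$ and the law fails once $p>1/\sqrt d$.
\end{remark}

\subsection{Symmetry Breaking}

Above the threshold the uniform allocation $\bar x$ is still an equilibrium, and all agents start with equal numbers of choices. Theorem~\ref{thm:threshold} leaves open the possibility that the law fails only on a rare event. We now rule this out for all but finitely many $p$.

Let $M_S$ be the principal submatrix of $M$ indexed by $S$. Following \cite{bkd}, an equilibrium $z$ with support $S$ is \emph{stable} if $M_S$ is positive definite and $(Mz)_k>1$ for all $k\notin S$.

\begin{lemma}\label{lem:unstable}
Let $z\in\X$ have support $S$, with $(Mz)_k>1$ for $k\notin S$. If $M_S$ is invertible and has a negative eigenvalue, then $\Pb(n_i(t)/s_i(t)\to z)=0$.
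\end{lemma}

\begin{proof}
Regard $z$ as a positive vector on $S$, so that $M_Sz=\one$. Define
\[
W(t)=(L^k(t)-s(t))_{k\in S},\qquad V(w)=\tfrac12w^\top M_S^{-1}w .
\]
Let $\zeta=\min_{k\in S}z_k$, and choose $\beta$ with $|V(w)|\le\beta\|w\|^2$ for all $w$.

Let $z'$ minimize $\Phi$ over the nonnegative vectors on $S$. The negative eigenvalue gives $\Phi(z')<\Phi(z)$. Also $M_Sz'-\one\ge0$ and $V(M_Sz'-\one)=\Phi(z')-\Phi(z)$. After scaling, we have a vector $w^\circ\ge0$ with $\|w^\circ\|=1$ and $V(w^\circ)<0$. Put $c_0=8\beta/\zeta$, and fix $\kappa>0$ with
\begin{equation}\label{eq:kappa}
6\beta\kappa\le\zeta,\qquad 2\kappa^2(c_0+2)^2\le1,\qquad 4\beta\kappa^2\le-V(w^\circ).
\end{equation}
We next choose $\eps\le1/2$ small, and then $r_0\ge2/\eps$ large. The constants $C$ below do not depend on $\eps$ or $r_0$.

Let $\Omega$ be the event that the following all hold:
\begin{itemize}
\item the path is typical from $t_0$ with $\nu_j=n_j$ for all $j\neq *$;
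\item only agents in $S$ choose $i$ after $t_0$;
\item $|D_i^k/N_i^k-1|\le\eps$ for all $k$ from $t_0$ on;
\item $W(t)/s(t)\to0$.
\end{itemize}
If $n_i/s\to z$, then almost surely $L/s\to Mz$, and Lemmas~\ref{lem:typical} and~\ref{lem:switch}(a) show that $\Omega$ holds for all large $t_0$. It suffices to prove $\Pb(\Omega)=0$ for each large $t_0$.

\emph{Step 1: a pathwise estimate.} Let $\tau\ge t_0$ be a stopping time with $r=\|W(\tau)\|\ge r_0$. For $t\ge\tau$ write
\[
y=n_i(t)-n_i(\tau),\qquad u=s(t)-s(\tau),\qquad \ell_t=r+u .
\]
Let $\mathcal N(\tau)$ be the event that $e_i(\tau,t)\le\eps(r+|y|)$ for all $t\ge\tau$. For large $r_0$ we have $|y|^{3/5}\le\eps r/2+\eps|y|$, and Lemma~\ref{lem:noise} with $b=\eps r/2$ gives
\begin{equation}\label{eq:Nprob}
\Pb(\mathcal N(\tau)^c\mid\F_\tau)\le r_0/(4r).
\end{equation}
We claim that on $\Omega\cap\mathcal N(\tau)$,
\begin{equation}\label{eq:claim}
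V(W(\tau))>-2\beta\kappa^2r^2,\qquad\text{and}\qquad\|W(t)\|\le r/2\ \text{ for some }t>\tau .
\end{equation}

On this event $y$ is supported on $S$. Let $w(t)=W(\tau)+M_Sy-u\one$. We have $L^k=2D_i^k-N_i^k+(D_i^k-N_i^k)^2/N_i^k$. Both partial derivatives of the last term are at most $3\eps$ in absolute value on the convex cone $|D_i^k/N_i^k-1|\le\eps$. Hence $\|W-w\|\le C\eps(r+|y|)$.

If $k$ chooses $i$ at time $t+1$, then $W_k(t)\le0$, so $y_k\le(M_Sy)_k\le\ell_t+C\eps(r+|y|)$. By monotonicity, $y_k\le1+\ell_t+C\eps(r+|y|)$ at all times. Summing over $k$, for small $\eps$ we get
\begin{equation}\label{eq:linear}
|y|\le C\ell_t,\qquad\|w(t)\|\le C\ell_t,\qquad\|W(t)-w(t)\|\le C\eps\ell_t .
\end{equation}
Since $w(t+1)-w(t)=M_S(\chi_t-\delta_tz)$,
\[
V(w(t+1))-V(w(t))\le\chi_t^\top w(t)-\delta_t\,z^\top w(t)+C(|\chi_t|+\delta_t).
\]
The first term on the right is at most $C\eps\ell_t|\chi_t|$. At quiet times $W\ge-1\ge-\eps\ell_t$, so $z^\top w\ge\zeta\|w\|-C\eps\ell_t$. At busy times $z^\top w\ge\zeta\|w\|-C\ell_t$, and the busy $\delta_t$ sum to at most $1$. Summing over time and using \eqref{eq:linear} and $\eps\ell_t\ge1$,
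\begin{equation}\label{eq:V}
V(w(t))\le\Psi(t)+C\eps\ell_t^2,\qquad \Psi(t):=V(W(\tau))-\zeta\sum_{\tau\le v<t}\delta_v\|w(v)\|.
\end{equation}

Suppose that $\Psi(t)\le-2\beta\kappa^2\ell_t^2$ at some time $t$. For small $\eps$, \eqref{eq:V} gives $V(w(t))\le-\beta\kappa^2\ell_t^2$, and so $\|w(t)\|\ge\kappa\ell_t$. Since $\ell_{t+1}^2-\ell_t^2\le3\ell_t\delta_t$, the first condition in \eqref{eq:kappa} gives
\[
\Psi(t+1)\le-2\beta\kappa^2\ell_t^2-\zeta\kappa\ell_t\delta_t\le-2\beta\kappa^2\ell_{t+1}^2 .
\]
By induction and \eqref{eq:linear}, $\|W(v)\|\ge\kappa\ell_v/2$ for all $v\ge t$. This contradicts $W/s\to0$. Therefore
\begin{equation}\label{eq:Psi}
\Psi(t)>-2\beta\kappa^2\ell_t^2\qquad\text{for all }t\ge\tau .
\end{equation}
Taking $t=\tau$ gives the first half of \eqref{eq:claim}. Suppose the second half fails, and let $t$ be the first time with $u\ge c_0r$. Then $\ell_t\le(c_0+2)r$, and for small $\eps$ we have $\|w(v)\|\ge r/4$ for $\tau\le v<t$. Thus $\Psi(t)\le\beta r^2-\zeta c_0r^2/4=-\beta r^2$. By the second condition in \eqref{eq:kappa}, this contradicts \eqref{eq:Psi}.

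\emph{Step 2: return to a bounded set.} Fix $t\ge t_0$, and let $\theta$ be the first time from $t$ on with $\|W\|\le r_0$. Put $\tau_0=t$, and let $\tau_{j+1}$ be the first time after $\tau_j$ with $\|W\|\le\|W(\tau_j)\|/2$. On $\Omega\cap\{\theta=\infty\}$ the halving must stop. By \eqref{eq:claim}, $\mathcal N(\tau_j)$ then fails for some $j$ with $\tau_j<\infty$ and $\|W(\tau_j)\|>r_0$. Along every path, the bounds \eqref{eq:Nprob} for such $j$ sum to at most $1/2$. Hence
\begin{equation}\label{eq:return}
\Pb(\Omega\cap\{\theta=\infty\}\mid\F_t)\le1/2 .
\end{equation}

\emph{Step 3: a push in the direction $w^\circ$.} Condition on $\F_\theta$, with $\theta<\infty$. We may assume that $|D_i^k/N_i^k-1|\le\eps$ at time $\theta$, since otherwise $\Omega$ fails. Let $\theta'$ be the first time with $s(\theta')\ge s(\theta)+r_0+3$. For $k\in S$ define the interval
\[
I_k=s(\theta)+r_0+2r_0w_k^\circ+[5,6].
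\]
Call a step in $(\theta,\theta']$ a \emph{trial} if some agent chooses $i$, and each such agent is in $S$ and has seen no reward of $i$ since time $\theta$. There are at most $K$ trials. A trial \emph{succeeds} if all links fail and each agent $k$ that chooses $i$ ends with $L^k\in I_k$.

The normalized reward that moves $L^k$ to $l\in I_k$ is $\sqrt{l(N_i^k+1)}-\sqrt{L^kN_i^k}$. Here $0\le l-L^k\le4r_0+6$ and $L^k/N_i^k\in[1/4,4]$. These rewards therefore fill an interval whose endpoints are bounded and whose length is bounded below, in terms of $r_0$ alone. So each trial succeeds with conditional probability at least a constant $q>0$, and all trials succeed with probability at least $q^K$.

Suppose that all trials succeed and that $\Omega$ holds. An agent with $L^k\in I_k$ does not choose $i$ again by time $\theta'$, by Lemma~\ref{lem:switch}(a). Inductively, every step in $(\theta,\theta']$ at which $i$ is chosen is a trial. By Lemma~\ref{lem:switch}(c), there is a quiet time $v<\theta'$ with $s(v)>s(\theta)+r_0+1$. At that time $L^k(v)\ge s(v)-1>L^k(\theta)$ for all $k\in S$, so every agent of $S$ has taken part in a trial. Hence $\|W(\theta')-2r_0w^\circ\|\le3$.

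For large $r_0$, the third condition in \eqref{eq:kappa} now gives
\[
\|W(\theta')\|\ge r_0,\qquad V(W(\theta'))\le-2\beta\kappa^2\|W(\theta')\|^2 .
\]
By \eqref{eq:claim}, $\mathcal N(\theta')$ must fail, and this has conditional probability at most $1/4$. We conclude that $\Pb(\Omega^c\mid\F_\theta)\ge q':=\frac34q^K$ on $\{\theta<\infty\}$.

Let $\pi=\Pb(\theta<\infty\mid\F_t)$. With \eqref{eq:return} we get, for every $t\ge t_0$,
\[
\Pb(\Omega\mid\F_t)\le\min\{1/2,1-\pi\}+(1-q')\pi\le1-q'/2 .
\]
By L\'evy's zero--one law the left side tends to $\mathbb I_\Omega$ almost surely. Hence $\Pb(\Omega)=0$.
\end{proof}

Call $p$ \emph{generic} if, for every nonempty $S$, the matrix $M_S$ is invertible and $p\sum_{j\in S}A_{kj}(M_S^{-1}\one)_j\ne1$ for all $k\notin S$. Each condition says that a rational function of $p$ with rational coefficients does not vanish, and each holds at $p=0$. So only finitely many values are not generic (compare \cite{bkd}), and they are all algebraic.

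\begin{theorem}\label{thm:selection}
Let $G$ be any connected graph, let $p\in(0,1)$ be generic, and let $i\ne *$. Under pooled UCB, $n_i(T)/s_i(T)$ converges almost surely to a stable equilibrium. Every stable equilibrium is the limit with positive probability. Agents outside the support of the limit choose $i$ only finitely often.

In particular, if $G$ is $d$-regular and $p\lambda>1$, then almost surely $\Gamma_i>K/(1+pd)$ and some agents eventually stop exploring option $i$.
\end{theorem}

\begin{proof}
For generic $p$ there is at most one equilibrium with each support, and $(Mz)_k>1$ off the support. Thus $\X$ is finite. The increments of $n_i/s_i$ tend to zero, so Lemma~\ref{lem:potential} gives convergence to a point of $\X$. Lemma~\ref{lem:unstable} shows that this point is stable. The claim about agents outside its support follows from Lemma~\ref{lem:switch}(a).

Let $z$ be stable with support $S$. If $z+v\ge0$, then
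\[
\Phi(z+v)-\Phi(z)\ge c|v_{S^c}|+c|v_S|^2-C|v||v_{S^c}|.
\]
So $z$ is a strict local minimizer. Choose $\eta>0$ so that no other equilibrium lies within distance $2\eta$ of $z$, and so that $\Phi-\Phi(z)$ has a positive minimum on the shell $\{x\ge0:\eta\le\|x-z\|\le2\eta\}$. On the event of Lemma~\ref{lem:steer} with $t_0$ large, Lemma~\ref{lem:potential} shows that $x_t$ can neither enter this shell nor jump over it. Hence $x_t\to z$.

On a regular graph, an equilibrium with $|x|=K/(1+pd)$ has $Mx=\one$, so $x=\bar x$. The same is true of an equilibrium with full support. When $p\lambda>1$, $\bar x$ is not stable.
\end{proof}

\subsection{Optimal Regret on Every Connected Graph}\label{sec:optimal}

We turn to the rule of Definition~\ref{def:shared}. In this subsection $0<p\le1$, rewards need only be sub-Gaussian with variance proxies $\sigma_i^2$, and $C$ denotes an absolute constant. Let $\sigma=\max_i\sigma_i$, fix $0<\eps\le\frac14\min_{i\ne *}\Delta_i$, and put
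\[
b_i=\frac{2\sigma_i^2}{(\Delta_i-2\eps)^2}\le\frac{\sigma^2}{2\eps^2},\qquad H=\frac Np\Big(1+\frac{\sigma^2}{\eps^2}\Big).
\]
Agent $k$ has $2N$ reward sequences, an own sequence and a pooled sequence for each option. Let $m_k$ be the least $m\geq1$ such that, in all of them, every initial average of at least $m$ terms is within $\eps$ of its mean. The maximal inequality for exponential supermartingales gives
\begin{equation}\label{eq:mk}
\Pb(m_k>m)\le4Ne^{-m\eps^2/(2\sigma^2)} .
\end{equation}
Let $\tau_k$ be the least $t\ge N$ such that $\widetilde Q_*^k(v)\ge\mu_*-\eps$ for all $v\ge t$. Suppose $v\ge\tau_k$, agent $k$ chooses $i\ne *$ at time $v+1$, and $n=n_i^k(v)$. If $n\ge m_k$, both of its averages for option $i$ are at most $\mu_i+\eps$, so the bonus is at least $\Delta_i-2\eps$. Therefore
\begin{equation}\label{eq:after}
n<m_k\qquad\text{or}\qquad n\le b_i\,h(v,n).
\end{equation}

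\begin{lemma}\label{lem:spread}
For every agent $k$, $\E\tau_k\le CH\log^2H$.
\end{lemma}

\begin{proof}
Let $t\ge C_0H\log^2H$, where $C_0$ is a large absolute constant. Call agent $j$ \emph{optimistic} if
\[
\frac1n\sum_{l\le n}X_{*,l}^j+\sigma_*\sqrt{2h(t,n)/n}\ge\mu_*\qquad\text{for all }n\ge1 .
\]
An optimistic agent has $\tau_j\le t$. By Assumption~\ref{asm:indep} these events are independent across agents. Each fails with probability at most $\sum_ne^{-h(t,n)}\le\frac12e^{-g(t)/K}$.

Let $r=\min\{K,\lceil2\log_2t\rceil\}$, and fix a subtree of $G$ with $r$ vertices that contains $k$. Take $r$ consecutive windows of length $\ell=\lfloor t/r\rfloor$ inside $(t,2t]$. By the choice of $t$ we have $\ell\ge C_1H\log t$, where $C_1$ can be made as large as we wish by increasing $C_0$. Consider three events.
\begin{enumerate}
\item[(a)] Some agent in the tree is optimistic. This fails with probability at most $2^{-r}e^{-rg(t)/K}\le t^{-2}+e^{-g(t)}$.
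\item[(b)] Every agent $j$ in the tree has $m_j\le\bar m:=\lceil8\sigma^2\eps^{-2}\log t\rceil$. By \eqref{eq:mk}, this fails with probability at most $4Nrt^{-4}\le Ct^{-2}$.
\item[(c)] Every edge of the tree works at least $p\ell/2$ times in every window. By the Chernoff bound, this fails with probability at most $r^2e^{-p\ell/8}\le Ct^{-2}$.
\end{enumerate}
Suppose all three hold, and let $j$ be an agent of the tree for which $\tau_j$ precedes a given window. By \eqref{eq:after}, the number of its suboptimal choices in that window is at most
\[
\sum_{i\ne *}\big(\bar m+b_ih(2t,2t)\big)\le CpH\log t .
\]
Each tree neighbor $j'$ therefore sees at least $p\ell/2-CpH\log t\ge\bar m$ rewards of the optimal option. Its pooled mean for that option is at least $\mu_*-\eps$ forever after, so $\tau_{j'}$ is no later than the end of the window. Starting from the optimistic agent, we reach $k$ within $r$ windows. Thus
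\[
\Pb(\tau_k>2t)\le Ct^{-2}+\frac1{t(1+\log t)^2}.
\]
Summing over $t$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:optimal}
Let $G$ be any connected graph and let $0<p\le1$. Under shared optimism, every agent $k$ satisfies, for all $T$ and all $\eps$ as above,
\[
\E R^k(T)\le\sum_{i\ne *}\frac{2\sigma_i^2\Delta_i}{(\Delta_i-2\eps)^2}\left(\frac{g(T)}K+2\log\Big(1+\frac{g(T)}K\Big)\right)+C\big(\max_i\Delta_i\big)H\log^2H .
\]
For Gaussian rewards,
\[
\lim_{T\to\infty}\frac{\E R^k(T)}{\log T}=\frac\Lambda K\quad\text{for every }k,\qquad\lim_{T\to\infty}\frac{\E R(T)}{\log T}=\Lambda .
\]
\end{theorem}

\begin{proof}
Let $u_i$ be the largest integer $n\geq1$ with $n\le b_ih(T,n)$, or $0$ if there is none. By \eqref{eq:after},
\[
R^k(T)\le\tau_k\max_i\Delta_i+\sum_{i\ne *}\Delta_i(m_k+u_i).
\]
Write $\bar g=g(T)/K$ and $u'=u_i/(1+\bar g)$. If $u_i\ge1$, then
\[
u_i\le b_i\big(\bar g+2\log(1+\bar g)+2\log(2u')\big).
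\]
Dividing by $1+\bar g$ gives $u'\le2b_i+2b_i\sqrt{2u'}$, so $u'\le C(1+b_i)^2$. Substituting back,
\[
u_i\le b_i\big(\bar g+2\log(1+\bar g)\big)+Cb_i\log(2+b_i).
\]
Both $\sum_ib_i\log(2+b_i)$ and $N\E m_k$ are at most $CH\log^2H$, the latter by \eqref{eq:mk}. Lemma~\ref{lem:spread} completes the finite-time bound.

The rule does not depend on $\eps$. Letting $T\to\infty$ and then $\eps\to0$ gives $\limsup\E R^k(T)/\log T\le\Lambda/K$. Conversely, the group can be simulated by one player making $KT$ choices. Any policy with regret $o(T^a)$ for all $a>0$, on all Gaussian instances with the given variances and a unique best option, has $\liminf\E R(T)/\log T\ge\Lambda$ \cite{lai}. Hence all $K$ upper bounds are attained.
\end{proof}

\begin{remark}
The bound does not involve the diameter, degrees or spectrum of $G$. For $T\le e^K$, each agent's regret is bounded by a constant that depends only on the instance and on $p$, even on a cycle.
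\end{remark}

\subsection{Comparison with Previous Work}

For pooled UCB with link failures, the group regret bound of \cite[Theorem 1]{mdlp} has network factor $(1-p)K+p\bar\chi(G)$ when no messages are discarded. Here $\bar\chi(G)\ge\alpha(G)$ is the clique covering number. For fixed $p<1$ this certifies a speed-up of at most $1/(1-p)$. Asymptotically, \eqref{eq:ms} replaces this arithmetic mean by the harmonic mean of $K$ and $\alpha(G)$, and Theorem~\ref{thm:threshold} identifies $\alpha_p$ as the best almost sure bound. For a single agent, UCB sample counts are asymptotically deterministic \cite{khamaru}. Theorem~\ref{thm:selection} shows that, for generic $p$, this persists on a network exactly when the stable equilibrium is unique.

Even with perfect links, the guarantees of \cite{kolla,mdlp} for instantaneous reward sharing on $d$-regular graphs carry a network factor of at least $K/(1+d)$. Theorem~\ref{thm:optimal} reduces it to $1$ for every $p>0$. The papers \cite{wang,newton} attain the same group constant with additional messages and assigned roles. Such messages could be encoded in the choices themselves, as is done with collisions in \cite{boursier}, but Definition~\ref{def:shared} uses no encoding. The idea that one sufficiently optimistic agent can teach a connected society goes back to Bala and Goyal \cite{bala}, and spreading arguments for the best arm appear in \cite{chawla,newton}. What we add is the division of the confidence level among independent agents, which yields the exact $1/K$ share.

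\section{Examples}\label{sec:examples}

In this section agents use pooled UCB. All results are derived analytically.

\subsection{Complete Bipartite Graphs}

Let $G$ be complete bipartite with $d$ agents on each side, so that $K=2d$ and $\lambda=d$. An equilibrium is constant on each side, with values satisfying $u=(1-pdv)_+$ and $v=(1-pdu)_+$. For $pd>1$ the solutions are $(1,0)$, $(0,1)$ and the uniform one. The eigenvalues of $M$ are $1$ and $1\pm pd$, so Lemma~\ref{lem:unstable} excludes the uniform solution. Almost surely one side does all but finitely much of the exploration of option $i$. With Theorem~\ref{thm:threshold},
\[
\rho(p)=\frac{K}{1+\min\{pd,1\}}\qquad\text{for all }0<p<1 .
\]
The speed-up never exceeds two. The bound stated in \cite[Theorem 1]{ml20} would imply $\rho(p)\le4K/(1+pd)$, which is false here whenever $pd>7$. Its proof counts each sample as useful to $1+pd$ agents. In this example all but one of those agents already have more samples than they need.

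\subsection{Random Regular Graphs}

Fix a transcendental $p\in(0,1)$ and a large $d$, and let $G$ be a uniformly random $d$-regular graph. With probability tending to one as $K\to\infty$, every dominating set has at least $\frac34K(\log d)/d$ vertices \cite{alon}, and $\alpha(G)\le3K(\log d)/d$ \cite{bollobas}. It is also standard that $G$ is then connected and that no two triangles share a vertex. On such a graph, almost surely,
\[
\frac p4\,\frac{K\log d}{d}\le\Gamma_i\le\frac3p\,\frac{K\log d}{d}.
\]
The upper bound is \eqref{eq:ms}. For the lower bound, let $S$ be the support of the limit in Theorem~\ref{thm:selection}. It is a dominating set. A vertex of $S$ with $m\geq1$ neighbors in $S$ is the center of an induced star in $S$ with $m-1$ leaves. Since $M_S$ is positive definite, $p\sqrt{m-1}<1$. By the Cauchy--Schwarz inequality,
\[
\Gamma_i=\one^\top M_S^{-1}\one\ge\frac{|S|^2}{\one^\top M_S\one}\ge\frac{|S|}{1+p+1/p}\ge\frac{p|S|}3 .
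\]
The speed-up on a typical regular graph is therefore of order $d/\log d$.

\subsection{More Reliable Links Can Increase Regret}

Although $\alpha_p$ is nonincreasing in $p$, the value of $p$ also affects which equilibrium is selected. The second effect can dominate.

\begin{theorem}\label{thm:braess}
For every $B>0$ there are a connected regular graph, an instance with two options, and $0<p_1<p_2<1$ such that $\rho(p_2)\ge B\rho(p_1)$.
\end{theorem}

\begin{proof}
We choose an integer $a$ large, then an integer $m$ large, and then $\sigma$ small. Let $\bar G$ be the disjoint union of $m$ cliques of size $a$ (type I) and $ma$ complete bipartite graphs with $a-1$ vertices on each side (type II). Its complement $G$ is connected and $d$-regular, with $K=ma(2a-1)$ and $d=K-a$. We have $\alpha(G)=a$, while the type II agents induce a subgraph of independence number $2$.

The optimal option pays $1$ surely. The other option $i$ has mean $0$ and variance $\sigma^2$, so $s(t)=2\sigma^2f(t)$ and $\rho=\E\Gamma_i$. For $t\ge2$, agent $k$ chooses $i$ at time $t+1$ if $L^k(t)<s(t)$, and does not if $L^k(t)>s(t)$. Call the forced sampling of $i$ the \emph{initial step}. Put $y=n_i(t)-n_i(2)$, $\gamma=(a-1)/K$ and $\eta=\gamma/10$. For small $\sigma$ we have $s(2)\le\eta$ and $\delta_t\le\eta$. Consider two events.
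\begin{enumerate}
\item[(E1)] For every $k$ and $l$, agent $k$ misses at most $\eta l$ of the first $l$ rewards of $i$ that its neighbors obtain after time $2$. By the maximal inequality for averages of i.i.d.\ variables, this fails with probability at most $K(1-p)/\eta$.
\item[(E2)] $\|L(t)-N_i(t)\|\le\eta(1+|y|)$ for all $t\ge2$. We have $N_i^k\le K+|y|$, and $\sup_t|D_i^k/N_i^k-1|\to0$ in probability as $\sigma\to0$. So this event has probability tending to one.
\end{enumerate}
Assume both hold. At the last quiet time $v<t$ we have $s(v)\le\min_jL^j(v)$, and each busy time increases $|y|$ by at least one. It follows that $s(t)\le\min_jN_i^j(t)+2\eta(1+|y|)$. This is also true if there has been no quiet time. So an agent $k$ that chooses $i$ at time $t+1$ satisfies
\begin{equation}\label{eq:minrule}
N_i^k(t)\le\min_jN_i^j(t)+3\eta(1+|y|).
\end{equation}
Every reward is hidden from at least $a-1$ agents. Hence, if $y\ne0$ or a link failed in the initial step,
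\begin{equation}\label{eq:behind}
\min_jN_i^j(t)\le d+1+|y|-\max\{1,\gamma|y|\}.
\end{equation}
Call an agent \emph{sheltered} if none of its links failed in the initial step and it is adjacent to every agent that has chosen $i$ after time $2$. Such an agent has $N_i^k\ge d+1+(1-\eta)|y|$. Since $4\eta|y|+3\eta<\max\{1,\gamma|y|\}$, a sheltered agent violates \eqref{eq:minrule} whenever \eqref{eq:behind} holds. It therefore does not choose $i$.

\emph{Less reliable links.} Let $p_1=1-2(\log a)/(Kd)$. In the initial step, the probability that no link fails is at most $1/a$. The probability that a link at a type I agent fails is at most $2(\log a)/(2a-1)$. Event (E1) fails with probability $O((\log a)/a)$. Outside these cases, and on (E2), all type I agents stay sheltered forever by induction. Then $\Gamma_i\le2/p_1$ by \eqref{eq:ms}. Since $\Gamma_i\le a/p_1$ always, we get $\rho(p_1)=O(\log a)$ for small $\sigma$, with an absolute constant.

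\emph{More reliable links.} Let $p_2=1-K^{-3}>p_1$. With probability tending to one as $m\to\infty$, (E1) holds and no link fails in the initial step. Write the normalized initial rewards as $1+\sigma\omega_j$, with $\omega_j$ independent and standard normal. Let $U_k$ be the sum of $\omega_j$ over the neighbors of $k$ in $\bar G$. As $\sigma\to0$,
\[
L^k(2)=d+1+2\sigma\Big(\sum_j\omega_j-U_k\Big)+O(\sigma^2),\qquad\sup_t\delta_t=O(\sigma^2).
\]
So, with probability tending to one, the first agents to choose $i$ again all maximize $U_k$. The maximizers almost surely lie in one component of $\bar G$, and all agents outside it then stay sheltered forever. If this component has type I, it is an independent set of $G$. The only possible equilibrium supported in it is its indicator vector, so $\Gamma_i=a$.

All $U_k$ have the same normal law. Choose $x$ with $\Pb(U_k>x)=1/(10ma)$. The type II agents carry only $2ma$ distinct values, so none exceeds $x$ with probability at least $0.8$. Any two of the $ma$ type I values are independent, or lie in one clique and have correlation $(a-2)/(a-1)<1$. In the second case both exceed $x$ with probability $o(1/m)$. By Bonferroni's inequality, some type I value exceeds $x$ with probability at least $0.095-o(1)$. The two types are independent, so the maximizers have type I with probability at least $0.076-o(1)$. Thus $\rho(p_2)\ge a/20$ for large $m$ and small $\sigma$. Since $a/\log a\to\infty$, the theorem follows.
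\end{proof}

\section{Discussion}\label{sec:discussion}

The results bear on the social learning interpretation proposed in \cite{ml20}, where $p$ measures the attention paid to neighbors. Under pooled UCB, identical agents in identical positions can develop permanent roles by chance alone. An agent that happens to be well informed stops exploring, its neighbors explore more to compensate, and their samples keep it well informed. The inequality $p\lambda>1$ is the condition under which this feedback amplifies differences.

Shared optimism removes the feedback, since an agent's exploration bonus no longer depends on how much its neighbors explore. The price is mutual reliance: each agent's guarantee requires the others to follow the rule. This is why the network-dependent lower bounds of \cite{kolla}, which concern individually consistent policies, do not apply.

The results for pooled UCB have three limitations. They are asymptotic and assume Gaussian rewards and $p<1$. We identify the possible limits but not their probabilities, so above the threshold we compute $\rho(p)$ exactly only in special cases. At the finitely many non-generic values of $p$ above the threshold, we prove failure of the law in expectation but not, in general, almost surely.

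\section{Conclusions}\label{sec:conclusion}

We proved that pooled UCB on a $d$-regular graph achieves the speed-up $1+pd$ exactly when $p|\lambda_{\min}|\le1$. For generic $p$ we showed that its exploration converges to a stable public goods equilibrium, and that every such equilibrium can occur. Its regret can be far above the $1+pd$ prediction and can increase with link reliability. These losses are avoidable. With the same observations, an index that divides the confidence level among the agents attains the centralized Lai--Robbins constant on every connected graph, for every $p>0$.

\end{document}
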